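\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\code}{\mathcal{C}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\begin{document}

\title{List Decoding of Interleaved Locally Repairable Codes: With a Short Checksum, Errors Cost No More Than Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that locally repairable codes (LRCs) can use all of their redundancy against adversarial errors, provided that they are interleaved and a small part of the data is reserved for a public, randomly chosen, nonlinear checksum. Take any linear code of length $n$ and dimension $k\geq2$ over any finite field. Interleaving order $O(n^2\log^3 n)$ and a checksum of the size of one node allow list decoding in polynomial time, with list size $5n$, from every error pattern that the code can correct as an erasure pattern. For distance $\Omega(n)$ this list size is optimal up to a constant factor. In contrast, a linear checksum of the same size leaves lists exponential in $k/r$ for partial MDS and Tamo--Barg codes of locality $r$. The main tool is a randomized construction of subspace-evasive sets that can be intersected with a subspace in fully polynomial time. For Tamo--Barg LRCs with long repair sets, whose local and outer rates are bounded away from one, constant interleaving order suffices for almost all patterns of $n-k-\varepsilon n$ errors. Arbitrary error values are then list decoded with a checksum, and random values are uniquely decoded without one.
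\end{abstract}

\section{Introduction}

Distributed storage systems spend much of their redundancy on making repairs cheap. In a \emph{locally repairable code} (LRC), the nodes are divided into repair sets, and each set has parities of its own. These parities limit the distance $d$ through a Singleton-like bound~\cite{GHSY,Kamath}, which is attained by the codes of Tamo and Barg~\cite{TB}. Against erasures they are nevertheless useful far beyond $d$. A \emph{partial MDS} (PMDS) code~\cite{BHH} corrects every erasure pattern that its locality permits, including patterns of $n-k$ erasures.

Holzbaur and Wachter-Zeh~\cite{HW} asked how this redundancy can be used against \emph{errors}. They list decode many LRCs beyond the Johnson radius, with bounds on list size and complexity that are exponential in the number of repair sets. Together with Puchinger~\cite{HPW}, they showed that certain interleaved PMDS codes correct up to $n-k-1$ random errors with high probability. That result uses the Metzner--Kapturowski decoder~\cite{MK}, which needs linearly independent error vectors and can therefore be defeated by an adversary. More recently, Reed--Solomon (RS) codes over large prime fields were list decoded up to capacity~\cite{BCPZZ}. Applied to the RS supercode of a Tamo--Barg LRC, this gives a radius close to $d$, but makes no use of the local parities.

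In this paper, we give a decoder that handles \emph{exactly} the error patterns that are correctable as erasures, whatever the error values are. It applies to every linear code over every finite field, so the number of repair sets is unrestricted. It needs two things. First, the code is interleaved to an order polynomial in $n$, i.e., each node holds symbols of many codewords. Second, part of the data is a checksum of the rest. The checksum function is drawn at random once and is known to the adversary. With overwhelming probability it works for all codes and all received words simultaneously. List size $L$ costs at most $5/L$ in rate, and all erasure repair procedures remain unchanged.

The decoder first confines the data to a subspace, as is done in network error correction~\cite{Jaggi}. It then uses the checksum to select few points of that subspace, following the idea of precoding with subspace-evasive sets~\cite{GW}. The difficulty is to \emph{find} these points, since here the dimension and the inverse overhead both grow with $n$. The explicit sets of~\cite{DL} have an intersection bound exponential in the dimension, and the randomized sets of~\cite{GX12} are designed for subspaces with few free dimensions per block. The recent explicit constructions~\cite{BCC,Jer} have nearly optimal or optimal intersection size, but treat dimension and overhead as constants. Our main technical contribution is a randomized checksum for which the intersection is computed in time polynomial in all parameters. It also yields capacity-achieving list recovery with output list size $O(\ell/\varepsilon)$ in time polynomial in $n$, the input list size $\ell$, and the inverse gap $1/\varepsilon$. For $\ell\geq2$ we know of no earlier code, explicit or randomized, with this guarantee.

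We then prove lower bounds which show, in particular, that locality rules out short linear checksums. Finally, for Tamo--Barg LRCs we reduce the interleaving order to a constant, at the price of a small margin to the erasure limit. Our results are asymptotic. We do not derandomize the checksum, and we claim nothing for codes that are not interleaved.

\section{Preliminaries}

\subsection{Notations and Definitions}

The field $\F$ is arbitrary, $[n]=\{1,\dots,n\}$, and logarithms are binary. Subspaces are linear. By \emph{polynomial time} we mean polynomially many field operations and root computations for univariate polynomials. Roots can be found by exhaustive search if $q$ is polynomially bounded, and by a zero-error randomized algorithm in expected time polynomial in the degree and $\log q$ in general~\cite{Ber}.

Let $\code$ be a linear $[n,k,d]$ code with generator matrix $G$. A set $I$ of $k$ positions is an \emph{information set} if the submatrix $G_I$ is invertible. A set $E\subseteq[n]$ is \emph{correctable} if its complement contains an information set. These are exactly the erasure patterns that $\code$ corrects, and they include all sets of size less than $d$.

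\subsection{Locally Repairable Codes}

An LRC with locality $r$ and local distance $\rho$ comes with a partition of its positions into $\mu$ repair sets $H_1,\dots,H_\mu$ of size $n_l=r+\rho-1$, on each of which the restricted code has distance at least $\rho$. As in~\cite{HW}, we assume that $\kappa=k/r$ is an integer. We call $r/n_l$ the local rate and $\kappa/\mu$ the outer rate. A PMDS code is an LRC in which $E$ is correctable if and only if
\begin{equation}\label{eq:pmds}
\sum_{j=1}^{\mu}\min\{r,|H_j\setminus E|\}\geq k .
\end{equation}

\subsection{Interleaving and Checksums}

For interleaving order $s$, a \emph{file} is a matrix $M\in\F^{s\times k}$, and node $i$ stores the $i$-th column of $MG$. Given a received array $W\in\F^{s\times n}$, the \emph{error pattern} of $M$ is the set of columns in which $MG$ and $W$ differ.

\begin{definition}[Checksum]
A checksum of length $h$ on $\F^N$ is a map $\chi:\F^{N-h}\to\F^h$. The vectors $(x,\chi(x))$ are called valid. A file is valid if its $N=sk$ entries, read in a fixed order, form a valid vector.
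\end{definition}

The checksum is thus part of the encoded data and is corrupted along with it. No reliable side information is assumed.

\section{List Decoding of LRCs}

\subsection{New Decoding Region}

Lemma~\ref{lem:span} places all files of interest in one subspace.

\begin{lemma}\label{lem:span}
If the error pattern of $M$ is correctable, then $M$ lies in the subspace $\Lambda_W=\{WZ: Z\in\F^{n\times k}\}$, which has dimension at most $nk$.
\end{lemma}
\begin{IEEEproof}
For an information set $I$ outside the error pattern, we have $M=W_IG_I^{-1}$.
\end{IEEEproof}

Searching $\Lambda_W$, or trying all information sets, takes exponential time in general. The next theorem, proved in Section~\ref{sec:alg}, removes this obstacle. Throughout, $T=\ceil{\log L}+1$.

\begin{theorem}[Efficiently Solvable Checksums]\label{thm:check}
Let $L\geq2$ and $B,D,N$ be positive integers with $N>5B/L$ and
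\begin{equation}\label{eq:cond}
B\geq L\left((T+2)(D+1)+T^3L^2\right).
\end{equation}
There is a random checksum on $\F^N$ of length $h\leq 5B/L$ with the following property. Fix any family of at most $q^B$ subspaces of $\F^N$ of dimension at most $D$. With probability at least $1-q^{-B/2}$, every subspace in the family contains at most $L$ valid vectors, and Algorithm~\ref{alg} finds all of them. Sampling the checksum, evaluating it, and running Algorithm~\ref{alg} take time polynomial in $N$ and $B$.
\end{theorem}

For instance, let $0<\varepsilon<1$ and take the family of all subspaces of dimension at most $D$, with $B=ND$ and $L=\ceil{5D/\varepsilon}$. Once $N$ exceeds a fixed polynomial in $D/\varepsilon$, the valid vectors form a subspace-evasive set of rate at least $1-\varepsilon$ whose intersections are computable in time polynomial in $N$. Our main result uses a smaller family.

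\begin{theorem}[List Decoding up to the Erasure Limit]\label{thm:main}
Let $k\leq n$, and let $L>5n/k$ and $s$ be integers with
\begin{equation}\label{eq:s}
sn\geq L\left((T+2)(nk+1)+T^3L^2\right).
\end{equation}
There is a random checksum of length at most $5sn/L$ for which the following holds with probability at least $1-q^{-sn/2}$. For every generator matrix of an $[n,k]$ code over $\F$ and every $W\in\F^{s\times n}$, at most $L$ valid files have a correctable error pattern. Sampling the checksum, encoding, and listing these files take time polynomial in $s$ and $n$.
\end{theorem}
\begin{IEEEproof}
Apply Theorem~\ref{thm:check} with $N=sk$, $B=sn$ and $D=nk$ to the subspaces $\Lambda_W$. There are at most $q^{sn}$ of them, and they do not depend on the code. By Lemma~\ref{lem:span}, the at most $L$ valid files in $\Lambda_W$ include all files sought. A rank computation decides for each of them whether its error pattern is correctable.
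\end{IEEEproof}

\begin{example}
Consider the parameters $n=63$, $k=16$, $r=8$, $\rho=14$, $d=35$, for which~\cite{HW} list decodes $22$ errors and~\cite{HPW} list decodes $24$ in the plain code. With the checksum and the (very large) interleaving order of Theorem~\ref{thm:main}, every pattern of up to $34$ errors is list decoded. If the code is PMDS, so is every pattern satisfying~\eqref{eq:pmds}. This includes $47$ errors that leave $5$, $5$ and $6$ correct nodes in the three repair sets, although none of these sets can be decoded on its own.
\end{example}

\subsection{List Decoding Algorithm}\label{sec:alg}

The checksum is computed by a random circuit with $T$ quadratic layers. The decoder treats the products formed in each layer as new unknowns, in the spirit of relinearization~\cite{KS}, and carries only a basis from one layer to the next, as in~\cite{RS}. Each layer squares the dimension, and a fresh part of the checksum reduces it again.

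Set $L_i=TL$ for $0\leq i<T$ and $L_T=L$. Set $D_0=D+1$ and $D_i=(TL)^2$ for $1\leq i\leq T$. Further, let
\[
h_i=D+D_i+\ceil{2B/L_i},\qquad \omega=TL+2B .
\]
By~\eqref{eq:cond}, the total length $h=\sum_{i=0}^Th_i$ satisfies
\[
h\leq \frac{4B}{L}+(T+2)(D+1)+T^3L^2\leq\frac{5B}{L}.
\]
For $x\in\F^{N-h}$ define
\begin{align*}
u_0(x)&=(1,x),\\
u_{i+1}(x)&=Q_iu_i(x)\otimes Q_iu_i(x),\quad 0\leq i<T,\\
\chi(x)&=\big(P_0u_0(x),\dots,P_Tu_T(x)\big),
\end{align*}
where the $P_i$ and $Q_i$ are independent, uniformly random matrices with $h_i$ and $\omega$ rows, respectively.

Let $\Lambda\subseteq\F^N$ be a subspace of dimension at most $D$. Denote by $\Lambda'$ its projection to the first $N-h$ coordinates, and by $V_i$ its projection to the $h_i$ coordinates that hold the $i$-th part of the checksum. Starting from $S_0'=\F\times\Lambda'$, define
\begin{align*}
S_i&=\{u\in S_i': P_iu\in V_i\},\\
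S_{i+1}'&=Q_iS_i\otimes Q_iS_i .
\end{align*}
Call $x$ a \emph{solution} if $(x,\chi(x))\in\Lambda$. By induction, $u_i(x)\in S_i$ for every solution $x$ and every $i$. Call $\Lambda$ \emph{regular} if $\dim S_i\leq L_i$ for all $i\leq T$ and $Q_i$ is injective on $S_i$ for all $i<T$.

\begin{lemma}\label{lem:reg}
A fixed $\Lambda$ fails to be regular with probability at most $(2T+1)q^{-2B}$.
\end{lemma}
\begin{IEEEproof}
The spaces $S_0'$ and $V_i$ do not depend on the random matrices, and $\dim V_i\leq D$. Reveal the matrices in the order $P_0,Q_0,P_1,\dots$, and suppose that no condition of regularity has been violated before $P_i$ is revealed. Then $S_i'$ is determined and has dimension at most $D_i$.

If $\dim S_i>L_i$, then $P_i$ maps some $L_i+1$ linearly independent vectors of $S_i'$ into $V_i$. The images of fixed independent vectors are independent and uniform. Hence this event has probability at most
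\[
q^{D_i(L_i+1)}\,q^{-(h_i-D)(L_i+1)}\leq q^{-2B}.
\]
If it does not occur and $i<T$, then $Q_i$ maps a nonzero vector of $S_i$ to zero with probability at most $q^{L_i-\omega}=q^{-2B}$. Summing over the $2T+1$ matrices gives the claim.
\end{IEEEproof}

The next lemma shows that, on the solutions, polynomials of degree up to $2^T\geq 2L$ are represented in a space of dimension at most $L$.

\begin{lemma}\label{lem:prod}
Let $\Lambda$ be regular. Given at most $2L$ affine functions of $x$ with product $\pi$, one can compute in polynomial time a linear form $\lambda[\pi]$ on $S_T$ such that
\begin{equation}\label{eq:lambda}
\lambda[\pi]\big(u_T(x)\big)=\pi(x)\quad\text{for every solution } x.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Pad with factors $1$ to obtain exactly $2^T\leq4L$ factors. We represent each product of $2^i$ factors by a form on $S_i$, by recursion on $i$. For $i=0$, an affine function of $x$ is a linear function of $u_0(x)$.

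Suppose that forms $\lambda',\lambda''$ on $S_i$ represent the two halves of a product. The map $Q_i:S_i\to Q_iS_i$ is bijective, so $(\lambda'\circ Q_i^{-1})\otimes(\lambda''\circ Q_i^{-1})$ is a form on $S_{i+1}'$. For a solution $x$, its value at $u_{i+1}(x)$ is $\lambda'(u_i(x))\lambda''(u_i(x))$. Restricting it to $S_{i+1}$ completes the step. The recursion makes $O(L)$ calls, each consisting of linear algebra in polynomial dimension.
\end{IEEEproof}

Algorithm~\ref{alg} determines the solutions one coordinate at a time. In round $j$ it has a set $Z_{j-1}\subseteq\F^{j-1}$ of prefixes and a set $R_j\subseteq\F$ of values for $x_j$. To each candidate $z=(v,\alpha)\in Z_{j-1}\times R_j$ it assigns the product
\[
\pi_z=\prod_{v'\in Z_{j-1}\setminus\{v\}}\big(x_{i(v')}-v'_{i(v')}\big)\prod_{\alpha'\in R_j\setminus\{\alpha\}}(x_j-\alpha'),
\]
where $i(v')$ is a coordinate in which $v'$ differs from $v$. This product is nonzero at $z$ and zero at all other candidates.

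\begin{algorithm}[t]
\KwData{A basis of $\Lambda$ and the matrices $P_i,Q_i$}
\KwResult{All valid vectors in $\Lambda$, or failure}
Compute $S_0,\dots,S_T$, declaring failure as soon as regularity is violated\;
$Z_0\gets\{\text{empty prefix}\}$\;
\For{$j=1,\dots,N-h$}{
Find $(\gamma_0,\dots,\gamma_L)\neq0$ with $\sum_e\gamma_e\lambda[x_j^e]=0$\;
$R_j\gets$ roots of $\sum_e\gamma_eX^e$ in $\F$\;
$Z_j\gets$ all $z\in Z_{j-1}\times R_j$ for which $\lambda[\pi_z]$ is not in the span of the $\lambda[\pi_{z'}]$, $z'\neq z$\;
}
Return all $(x,\chi(x))\in\Lambda$ with $x\in Z_{N-h}$\;
\caption{Checksum Solver}\label{alg}
\end{algorithm}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:check}]
By Lemma~\ref{lem:reg} and a union bound, all subspaces of the family are regular except with probability $(2T+1)q^{-B}$. This is at most $q^{-B/2}$, because~\eqref{eq:cond} gives $2T+1\leq B\leq 2^{B/2}$.

Let $\Lambda$ be regular. We show by induction that $|Z_j|\leq L$ and that $Z_j$ contains the length-$j$ prefix of every solution. Since $\dim S_T\leq L$, the $L+1$ forms $\lambda[x_j^e]$, $0\leq e\leq L$, are linearly dependent. By~\eqref{eq:lambda}, the $j$-th coordinate of every solution is a root of the resulting nonzero polynomial. Thus $|R_j|\leq L$, and the prefix of every solution is a candidate.

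Each $\pi_z$ has at most $2L-2$ factors, so Lemma~\ref{lem:prod} applies to it. The forms $\lambda[\pi_z]$ with $z\in Z_j$ are linearly independent by the choice of $Z_j$, whence $|Z_j|\leq L$. If a solution $x$ has prefix $z$, then by~\eqref{eq:lambda} the form $\lambda[\pi_z]$ is nonzero at $u_T(x)$, while the forms of all other candidates vanish there. Hence $z\in Z_j$.

It follows that there are at most $L$ solutions and that all of them are returned. There are at most $N$ rounds with at most $L^2$ candidates each, and all matrices have size polynomial in $N$ and $B$.
\end{IEEEproof}

Note that the decoder checks regularity. Even for an unlucky choice of the matrices, it never returns an incomplete list without declaring failure.

\subsection{Lower Bounds and Asymptotic Behavior}

The following bounds hold regardless of decoding complexity. Part~2 adapts the argument behind the generalized Singleton bound~\cite{ST}, and Part~3 adapts the lower bounds for list recovery of linear codes~\cite{CZ,LS}.

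\begin{theorem}[Limits of Checksums]\label{thm:lower}
Let $\code$ be a linear $[n,k,d]$ code, let $\mathcal M$ be any set of $q^{sk-h}$ files, and put $m=\ceil{h/s}+1$.
\begin{enumerate}
\item If $E$ is not correctable, then for some $W$ at least $q^{s-h}$ files of $\mathcal M$ have their error pattern inside $E$.
\item If $m\leq k$ and $q^s\geq n$, then for some $W$ at least $\ceil{d/m}$ files of $\mathcal M$ have a correctable error pattern.
\item If $\code$ is a PMDS or Tamo--Barg code with $\rho\geq2$ and $\mathcal M$ is closed under addition, then for some $W$ at least $2^{\floor{\kappa/m}}$ files of $\mathcal M$ have a correctable error pattern.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
1) The encoded files have at most $q^{s(k-1)}$ different restrictions to the complement of $E$. Hence $q^{s-h}$ or more files of $\mathcal M$ share one restriction.

2) Fix a set $I$ of $k-m$ positions with independent columns in $G$. After deleting fewer than $d$ other positions, $I$ can still be completed to an information set. Choosing greedily, we get $t=\ceil{d/m}$ pairwise disjoint completions $J_1,\dots,J_t$. At least $q^{sm-h}\geq q^s\geq t$ files of $\mathcal M$ have the same encoding on $I$. Take $t$ of them, and let $W$ agree with the encoding of the $i$-th on $I\cup J_i$.

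3) In both families the local codes are MDS of dimension $r$, and any choice of $r$ positions from each of $H_1,\dots,H_\kappa$ is an information set. For $i\leq\kappa$, pick $I_i\subset H_i$ of size $r-1$ and two further positions $y_i,z_i\in H_i$. There is a codeword $c_i$ that equals $1$ at $y_i$ and vanishes on $I_i$ and on the other sets among $H_1,\dots,H_\kappa$.

Form $\floor{\kappa/m}$ disjoint groups of $m$ indices in $[\kappa]$. For one group, there are $q^{sm}>q^h$ arrays $\sum_iv_ic_i$, where $i$ runs over the group and the $v_i\in\F^s$ are columns. These arrays form an additive group and $\mathcal M$ is a subgroup of index $q^h$, so a nonzero one encodes a file of $\mathcal M$. Fix such an array for each group, and put $v_i=0$ for unused indices. The subset sums of these arrays encode $2^{\floor{\kappa/m}}$ distinct files of $\mathcal M$.

Let $W$ have column $v_i$ at $y_i$ for each $i\leq\kappa$, and zero columns elsewhere. On $H_i$, each subset sum equals $v_ic_i$ or $0$. It therefore agrees with $W$ on $I_i\cup\{y_i\}$ or on $I_i\cup\{z_i\}$, and its error pattern is correctable.
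\end{IEEEproof}

For $k\geq2$ and $L=5n$, Theorem~\ref{thm:main} needs $s=O(n^2\log^3n)$ and a checksum of at most $s$ symbols, the content of one node. Then $m=2$. By Part~2, every checksum of this length has list size at least $d/2$, so ours is optimal up to a constant factor when $d=\Omega(n)$. By Part~3, a linear checksum of this length has list size at least $2^{\floor{k/(2r)}}$ for PMDS and Tamo--Barg codes.

For $L=5n^2$, the order $s$ is still polynomial in $n$, and the checksum occupies at most a fraction $1/n$ of one node. By Part~1, allowing errors anywhere in a single non-correctable set would then force lists of size $q^{s(1-1/n)}$. In this sense the decoding region of Theorem~\ref{thm:main} is exact.

\section{Decoder for Tamo--Barg LRCs}

Theorem~\ref{thm:main} uses no structure of the code and pays for this with an interleaving order that grows with $n$. For Tamo--Barg codes, interpolation gives a subspace whose dimension is a constant multiple of $k$, and a constant order suffices. The number of repair sets remains unrestricted.

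\subsection{Tamo--Barg Codes and Random Erasures}

Identify the positions with $n$ distinct elements of $\F$. Let $g$ be a polynomial of degree $n_l$ that is constant on each $H_j$, and write $p_x=(x,g(x))$. Since $\deg g=n_l$, its values on different repair sets are distinct. Denote by $\Pol(a,b)$ the polynomials in $\F[X,Y]$ with $X$-degree less than $a$ and $Y$-degree less than $b$.

\begin{definition}[Tamo--Barg LRCs~\cite{TB}]
For $r\leq n_l$ and $\kappa\leq\mu$, the code $\code(r,\kappa)$ consists of the words $(f(p_x))_x$ with $f\in\Pol(r,\kappa)$.
\end{definition}

The substitution $f\mapsto f(X,g(X))$ is injective on $\Pol(n_l,\kappa)$. It maps $\Pol(r,\kappa)$ to polynomials of degree less than $(\kappa-1)n_l+r$. The code has dimension $k=r\kappa$ and distance $d=n-(\kappa-1)n_l-r+1$. We identify a file with a vector $f\in\Pol(r,\kappa)^s$.

We first show that, when $n_l$ is large, slightly more than $k$ random positions determine a codeword. A statement of this kind for tensor codes appears in~\cite{PSZ}. Our proof tracks the degrees in K\"otter's interpolation algorithm (see~\cite{McE}).

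\begin{lemma}\label{lem:erasure}
Let $\gamma=1-\kappa/\mu>0$. A uniformly random set of $t>k$ positions contains an information set of $\code(r,\kappa)$ except with probability at most $\frac{\kappa t}{\gamma(t-k)^2}$.
\end{lemma}
\begin{IEEEproof}
We may assume $t\leq\kappa n_l$, since larger sets always suffice. Reveal the positions one by one. After $\tau$ steps, consider the $\F[X]$-module of polynomials of $Y$-degree less than $\kappa$ that vanish at the revealed points $p_x$. We maintain a basis $v_1,\dots,v_\kappa$ with $X$-degrees $\delta_1\leq\dots\leq\delta_\kappa$ whose leading coefficients, which are polynomials in $Y$, are linearly independent over $\F$. Then $\delta_1$ is the least $X$-degree of a nonzero element. So the revealed positions contain an information set if and only if $\delta_1\geq r$.

Initially $v_j=Y^{j-1}$. For a new position $x$, let $J$ be the first index with $v_J(p_x)\neq0$. It exists because the product of $X-x'$ over the earlier positions $x'$ lies in the module. Subtract scalar multiples of $v_J$ from the later basis elements so that they vanish at $p_x$, multiply $v_J$ by $X-x$, and sort again. This gives a basis of the required kind for the new module. Only $\delta_J$ has changed, by one, so $\sum_j\delta_j=\tau$ at all times.

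Let $\tau<t$ and $e\in[\kappa]$. The polynomials $X^iv_j$ with $j\leq e$ and $i+\delta_j<n_l$ span a subspace of $\Pol(n_l,\kappa)$ of dimension
\[
\Delta\geq en_l-\textstyle\sum_{j\leq e}\delta_j\geq e(n_l-\tau/\kappa)>0 .
\]
Substituting $Y=g(X)$ gives a $\Delta$-dimensional space of polynomials of degree less than $\kappa n_l$, which has at most $\kappa n_l-\Delta$ common zeros. Every position that is not a common zero is unrevealed and would give $J\leq e$. Hence, conditioned on the past,
\[
\Pr\{J\leq e\}\geq\frac{n-\kappa n_l+\frac e\kappa(\kappa n_l-\tau)}{n-\tau}\geq\gamma+(1-\gamma)\frac e\kappa .
\]
As the degrees are sorted, the conditional expectation of $\delta_J$ is at most $\gamma\delta_1+(1-\gamma)\tau/\kappa$.

Let $\eta_\tau=\tau/\kappa-\delta_1\geq0$ after $\tau$ steps. The potential $\sum_j\delta_j^2-\tau^2/\kappa$ is nonnegative and starts at zero. In the next step it grows by at most $2(\delta_J-\tau/\kappa)+1$, so in expectation by at most $1-2\gamma\eta_\tau$. Therefore
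\[
\mathbb{E}\Big[\sum_{\tau<t}\eta_\tau\Big]\leq\frac{t}{2\gamma}.
\]
If the $t$ positions contain no information set, then $\delta_1\leq r-1$ throughout. In that case $\eta_\tau\geq(\tau-k+1)/\kappa$ for $k\leq\tau<t$, and the sum is at least $(t-k)^2/(2\kappa)$. Markov's inequality completes the proof.
\end{IEEEproof}

From now on, fix $0<\varepsilon<1$ and put
\begin{align*}
a&=\floor{\varepsilon n_l}+1, & r^+&=r+a-1,\\
b&=\floor{\varepsilon\mu}+1, & \kappa^+&=\kappa+b-1 .
\end{align*}
We assume $r^+\leq n_l$ and $\kappa^+\leq\mu$, and call $\code^+=\code(r^+,\kappa^+)$ the \emph{enlarged code}. Note that $ab\geq\varepsilon^2n$, and that the product of elements of $\Pol(a,b)$ and $\Pol(r,\kappa)$ lies in $\Pol(r^+,\kappa^+)$.

\begin{lemma}\label{lem:plus}
Every set of fewer than $d-2\varepsilon n$ positions is correctable in $\code^+$. If $\kappa\leq(1-2\varepsilon)\mu$, then a uniformly random set of $t\leq n-k-3\varepsilon n$ positions is correctable in $\code^+$ with probability at least $1-1/(\varepsilon^3n_l)$.
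\end{lemma}
\begin{IEEEproof}
The distance of $\code^+$ is at least $d-\varepsilon n-\varepsilon n_l$. Its dimension is $k+(a-1)\kappa^++r(b-1)\leq k+2\varepsilon n$. Apply Lemma~\ref{lem:erasure} to $\code^+$ and the $n-t$ remaining positions. Since $1-\kappa^+/\mu\geq\varepsilon$, the failure probability is at most $\mu n/(\varepsilon^3n^2)$.
\end{IEEEproof}

\subsection{List Decoding Tamo--Barg LRCs}

We allow each node to offer up to $\ell$ candidate columns. List decoding is the case $\ell=1$. The interpolation step is a bivariate version of the one used for RS codes over subfields in~\cite{GX13}.

\begin{theorem}[Constant Interleaving Order]\label{thm:tb}
There is an absolute constant $c$ for which the following holds. Let $\code(r,\kappa)$ be a Tamo--Barg code with $r^+\leq n_l$, $\kappa^+\leq\mu$ and $\varepsilon<k/n$. Let $\ell\geq1$ and $s\geq c\,\ell^2\varepsilon^{-3}\log^3(2\ell/\varepsilon)$. There is a random checksum of length at most $\varepsilon sn$ that has the following property with probability at least $1-q^{-sn/2}$. For all sets $\mathcal W_x\subseteq\F^s$ of size at most $\ell$, there are at most $\ceil{5\ell/\varepsilon}$ valid files $f$ for which $\{x:f(p_x)\notin\mathcal W_x\}$ is correctable in $\code^+$. They can be found in time polynomial in $s$ and $n$.
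\end{theorem}
\begin{IEEEproof}
Let $\mathcal K$ be the space of all $A\in\Pol(a,b)^s$ with $\langle A(p_x),w\rangle=0$ for every position $x$ and every $w\in\mathcal W_x$. Then $\dim\mathcal K\geq sab-\ell n$. By linear algebra we can compute
\[
\Lambda=\{f\in\Pol(r,\kappa)^s:\langle A,f\rangle=0\ \ \forall A\in\mathcal K\}.
\]
For a file as in the statement and $A\in\mathcal K$, the polynomial $\langle A,f\rangle\in\Pol(r^+,\kappa^+)$ vanishes on an information set of $\code^+$. It is therefore zero, and $f\in\Lambda$.

Let $I\subseteq[s]$ be the set of indices that occur as the last nonzero entry of some $A\in\mathcal K$. Then $\dim\mathcal K\leq|I|ab$, so $s-|I|\leq\ell n/(ab)\leq\ell/\varepsilon^2$. Since $\F[X,Y]$ has no zero divisors, each entry $f_i$ with $i\in I$ of an element of $\Lambda$ is determined by the earlier entries. Thus $\dim\Lambda\leq\ell k/\varepsilon^2$.

Padding the sets $\mathcal W_x$ with zero columns does not change $\mathcal K$, so at most $q^{\ell sn}$ subspaces $\Lambda$ arise. Apply Theorem~\ref{thm:check} with $N=sk$, $B=\ell sn$, $D=\floor{\ell k/\varepsilon^2}$ and $L=\ceil{5\ell/\varepsilon}$. We have $5B/L\leq\varepsilon sn<N$. The right-hand side of~\eqref{eq:cond} is $O(\ell^3nT^3/\varepsilon^3)$, so~\eqref{eq:cond} holds for large enough $c$. Finally, test each valid file in $\Lambda$.
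\end{IEEEproof}

By Lemma~\ref{lem:plus}, the case $\ell=1$ covers all patterns of fewer than $d-2\varepsilon n$ errors. If $\kappa\leq(1-2\varepsilon)\mu$ and $n_l\to\infty$, it also covers almost all patterns of any given size up to $n-k-3\varepsilon n$, with arbitrary error values.

For $\mu=\kappa=1$, the code is an RS code of rate $R=k/n$. If $\varepsilon<R\leq1-\varepsilon$, Theorem~\ref{thm:tb} gives a randomized code of rate at least $R-\varepsilon$ over an alphabet of size $q^{\mathrm{poly}(\ell/\varepsilon)}$, for any prime power $q\geq n$. It is list recoverable from agreement $(R+\varepsilon)n$ with list size $\ceil{5\ell/\varepsilon}$, in time polynomial in $n$, $\ell$ and $1/\varepsilon$.

\subsection{Probabilistic Unique Decoding of Tamo--Barg Codes}

When the error values are random, the checksum can be omitted and the stored data need not be changed at all. We use collaborative interpolation, as for interleaved RS codes~\cite{BKY}. Given the received columns $w_x$, compute the space of pairs $(A_0,A)\in\Pol(r^+,\kappa^+)\times\Pol(a,b)^s$ with
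\begin{equation}\label{eq:key}
A_0(p_x)=\langle A(p_x),w_x\rangle\quad\text{for all positions } x.
\end{equation}
Then solve the linear equations $\langle A,f\rangle=A_0$ for $f\in\Pol(r,\kappa)^s$, where $(A_0,A)$ runs over a basis of this space. Output $f$ if it is unique.

\begin{theorem}[Probabilistic Decoding]
Let $r\leq(1-\varepsilon)n_l$ and $\kappa\leq(1-2\varepsilon)\mu$. Suppose that $t\leq n-k-3\varepsilon n$ uniformly random nodes of the $s$-interleaved code $\code(r,\kappa)$ are hit by independent errors, each uniform in $\F^s\setminus\{0\}$. The above decoder runs in polynomial time and returns the stored file with probability at least
\[
1-\frac{1}{\varepsilon^3n_l}-2q^{3-\sigma},\qquad \sigma=\frac{(s-1)\varepsilon^2}{2}.
\]
\end{theorem}
\begin{IEEEproof}
We may assume $a\geq2$ and $\sigma\geq3$, as otherwise the bound is negative. By Lemma~\ref{lem:plus}, it suffices to fix an error pattern $E$ that is correctable in $\code^+$ and to bound the failure probability by $2q^{3-\sigma}$. Let $f$ be the stored file and let $e_x$, $x\in E$, be the errors.

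For every pair satisfying~\eqref{eq:key}, the polynomial $A_0-\langle A,f\rangle$ vanishes at all positions outside $E$ and is therefore zero. So $f$ solves the decoder's equations. Conversely, every $A\in\Pol(a,b)^s$ with $\langle A(p_x),e_x\rangle=0$ for all $x\in E$ gives a pair $(\langle A,f\rangle,A)$ satisfying~\eqref{eq:key}.

Suppose that $f'\neq f$ also solves the equations. Then $v=(f'-f)(p_y)\neq0$ for some position $y\notin E$, and $\langle A(p_y),v\rangle=0$ for every $A$ as above. Write $\ev_x$ for evaluation at $p_x$, viewed as a linear form on $\Pol(a,b)$. By linear algebra there are a nonempty set $U\subseteq E$ and nonzero scalars $c_x$ with
\begin{equation}\label{eq:rel}
v\otimes\ev_y=\sum_{x\in U}c_x\,e_x\otimes\ev_x .
\end{equation}

The forms $\ev_x$, $x\in U$, have rank at least $\varepsilon^2|U|$. To see this, take the $b$ repair sets that contain the most positions of $U$, and keep $\min\{a,|U\cap H_j|\}$ of these positions in each. At least $\frac b\mu\frac a{n_l}|U|$ positions remain, and by Lagrange interpolation $\Pol(a,b)$ takes arbitrary values on them. Moreover, no $\ev_x$ with $x\neq y$ is a multiple of $\ev_y$, because $1,X\in\Pol(a,b)$. Modulo $\ev_y$, the forms thus have rank
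\[
\nu\geq\max\{1,\varepsilon^2|U|-1\}\geq\varepsilon^2|U|/2 .
\]

Fix $y$, $U$ and the $c_x$. Reduced modulo $\ev_y$, equation~\eqref{eq:rel} no longer involves $v$, and it determines $\nu$ of the errors from the others. It holds with probability at most $(q^s-1)^{-\nu}\leq q^{-\sigma|U|}$. Since $n\leq q$, the union bound over $y$, $U$ and the $c_x$ gives
\[
n\sum_{i\geq1}(nq)^iq^{-\sigma i}\leq2q^{3-\sigma},
\]
as required.
\end{IEEEproof}

In particular, for fixed $\varepsilon$ and $s\geq1+8/\varepsilon^2$, the success probability tends to one as $n_l\to\infty$, for any number of repair sets and in every characteristic.

\end{document}
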